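# Exponential Lower Bounds for RANDOM-FACET and RANDOM-EDGE on Oriented Matroid Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplex algorithm RANDOM-FACET solves linear programs with a subexponential expected number of pivots. We show that this bound does not extend to oriented matroid programs. On nondegenerate programs over the $n$-cube it can need $2^{\Omega(n)}$ pivots in expectation, even in a form that never repeats a vertex. RANDOM-EDGE can need $\frac{n-1}{2}!$ pivots for odd $n$. In dimension three, with $m$ constraints, RANDOM-EDGE and the usual form of RANDOM-FACET can need $2^{\Omega(m)}$ pivots. We also show that, for large $n$, most orientations of the $n$-cube that come from oriented matroid programs do not come from P-matrix linear complementarity problems. This answers one half of a question of Morris.

## 1 Introduction and terminology

Let $A$ be an $m\times d$ matrix of rank $d$, and consider the problem of maximizing $c^Tx$ subject to $Ax+b\ge 0$. The simplex method can be run on this problem knowing only the signs of certain determinants. *Oriented matroid programming*, introduced by Bland [4], keeps the axioms that these signs satisfy and discards the numbers. Duality survives, as do feasible vertices, improving edges and some finite pivot rules; see Chapter 10 of [3]. We call a program *nondegenerate* if each feasible vertex lies on exactly $d$ constraints and each feasible edge is improving in one of its two directions.

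Kalai [14] and Matoušek, Sharir and Welzl [19] proved that RANDOM-FACET, a rule that also uses only signs, is subexponential for linear programs. Gärtner gave the bound the following form on cubes.

THEOREM **1.1** *[11] On an acyclic orientation of the $n$-cube in which every face has a unique sink, the expected number of pivots made by RANDOM-FACET is at most $e^{2\sqrt n}$.*

The proof ranks facets by their best objective values. An oriented matroid program has no objective values, and Edmonds, Fukuda and Mandel [10], [17] found nondegenerate programs with directed cycles. One may still hope that the axioms restrict such cycles enough to save the bound. We show that they do not. The algorithms named here are defined in Section 3.

THEOREM **1.2** *There are nondegenerate oriented matroid programs, with starting vertices, that have the following properties.*

1. *For each $n$ divisible by 6, there is one whose feasible region is a combinatorial $n$-cube and on which RANDOM-FACET, FINITE-RANDOM-FACET and RANDOM-PERMUTATION each make $2^{\Omega(n)}$ pivots in expectation.*
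2. *For each odd $n\ge3$, there is one whose feasible region is a combinatorial $n$-cube and on which RANDOM-EDGE makes at least $\frac{n-1}{2}!$ pivots in expectation.*
3. *For each $k\ge1$, there is one of dimension three with $6k+4$ constraints on which RANDOM-FACET makes at least $3^k$ pivots, and RANDOM-EDGE at least $2^k$ pivots, in expectation.*

The polytope in part 3 has only $12k+4$ vertices, so there the time is lost by going around cycles. The last two algorithms in part 1 never visit a vertex twice. Preventing repetition therefore does not restore Theorem 1.1.

The best lower bounds we know of that apply to RANDOM-FACET on oriented matroid programs are the subexponential ones for linear programs, due to Friedmann, Hansen and Zwick [9]. Matoušek [18] proved a bound of $e^{\Omega(\sqrt n)}$ on abstract acyclic cubes. Baligács, Disser and Mosis [2] recently proved that every algorithm needs $n^{\Omega(\log n)}$ vertex evaluations on such cubes, but their examples are not known to come from oriented matroids.

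Our starting point is the paper of Morris [20]. He proved the bound of part 2 for cubes that come from the linear complementarity problem (LCP) with a P-matrix. He also observed that these LCPs and oriented matroid programs are two ways of introducing cycles into linear programming on a cube, and he expected that neither class of orientations contains the other. In Section 2 we give a way to pass from the first class to the second, and it applies to his examples. We also confirm one of the two expected non-inclusions.

All of the programs in Theorem 1.2 arise from one construction. We take two real matrices whose maximal minors have the same signs, and use one for the ratio test and the other for the objective function.

## 2 OM-cubes and P-cubes

An oriented matroid program of dimension $d$ with $m$ constraints is an oriented matroid $\mathcal M$ of rank $d+1$ on $\{1,\dots,m\}\cup\{g,f\}$, in which $g$ is not a loop and $f$ is not a coloop. The element $g$ is the hyperplane at infinity and $f$ is the objective. In our programs, $\mathcal M\setminus f$ is always realized by the linear functions
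$$(x,x_0)\mapsto (Ax+bx_0)_e \quad (e=1,\dots,m),\qquad (x,x_0)\mapsto x_0 ,$$
the last of which is $g$. The feasible region is then the ordinary polyhedron $P=\{x:Ax+b\ge0\}$.

We recall how an element is added to a realized oriented matroid. The kernels of the realizing functions form an arrangement of hyperplanes. A *ray* of the arrangement is a half of a one-dimensional intersection of these hyperplanes. Rays correspond to cocircuits. A *plane* of the arrangement is a two-dimensional intersection, and the rays in a plane have a circular order.

An assignment $\sigma$ of signs $+,-,0$ to the rays is a *localization* if it is the sign pattern of a new element in an extension of the same rank. This notion depends only on the oriented matroid, and every linear function defines a localization. We use the realized case of a theorem of Las Vergnas.

THEOREM **2.1** *[16], [3, Theorem 7.1.8] Suppose that $\sigma(-r)=-\sigma(r)$ for every ray $r$. Then $\sigma$ is a localization if and only if, in every plane, either $\sigma$ vanishes on all rays, or the positive rays are consecutive and $\sigma$ vanishes on at most one pair of opposite rays.*

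If $f$ is added to $\mathcal M\setminus f$ by a localization $\sigma$, then an edge of $P$ traversed in direction $r$ is *improving* when $\sigma(r,0)=+$. We orient each edge in its improving direction.

The next lemma says that a lifting and an extension of one oriented matroid can be combined. Statements of this kind are known; see [1] for the generic case.

LEMMA **2.2** *Let $\tau$ be a localization for the rows of $A$, and let $P=\{x:Ax+b\ge0\}$ be a $d$-polytope. There is an oriented matroid program with feasible region $P$ in which an edge direction $r$ is improving if and only if $\tau(r)=+$.*

**Proof** For a ray $(x,x_0)$, let $\sigma(x,x_0)$ be the sign of $x_0$ if $x_0\ne0$, and let $\sigma(x,0)=\tau(x)$. A plane contained in $x_0=0$ is a plane of the arrangement of $A$, so the condition of Theorem 2.1 holds there. Any other plane meets $x_0=0$ in one pair of opposite rays. The rays on one side of this pair are positive and those on the other side are negative. The condition then holds whatever value $\tau$ takes on the pair. ∎

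THEOREM **2.3** *Let $A$ and $A'$ be $m\times d$ matrices of rank $d$ whose corresponding $d\times d$ minors have the same signs. Let $P=\{x:Ax+b\ge0\}$ be a $d$-polytope and let $c\in\mathbb R^d$. For each edge direction $r$ of $P$ there is a vector $r'$, unique up to a positive factor, such that $A'r'$ and $Ar$ have the same sign vector. There is an oriented matroid program with feasible region $P$ in which $r$ is improving if and only if $c^Tr'>0$.*

**Proof** The rows of $A$ and of $A'$ realize the same oriented matroid, and $r\mapsto r'$ is the correspondence between rays that represent the same cocircuit. The sign of $c^Tr'$ is a localization of this oriented matroid, because it is defined by a linear function in the realization $A'$. Apply Lemma 2.2. ∎

The idea of comparing two realizations comes from the theory of triangulations. There, regularity depends on the realization and not only on the oriented matroid [21].

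We turn to cubes, whose vertices we label by $\{0,1\}^n$. An *OM-cube* is an orientation of the $n$-cube given by a nondegenerate oriented matroid program whose feasible region is a combinatorial cube.

Let $M$ be a P-matrix, meaning that its principal minors are positive, and let $q\in\mathbb R^n$. The *basic solution* at a vertex $u$ is the solution of $w-Mz=q$ with $z_i=0$ if $u_i=0$, and $w_i=0$ if $u_i=1$. Suppose that $w_i+z_i\neq0$ for all $u$ and $i$. The *P-cube* of $(M,q)$ has its edge in coordinate $i$ directed away from $u$ exactly when $w_i+z_i<0$ at $u$. Every face of a P-cube has a unique sink [22].

THEOREM **2.4** *Suppose that there are matrices arbitrarily close to $I$ all of whose minors have the same signs as the corresponding minors of $M$. Then $M$ is a P-matrix, and every P-cube with matrix $M$ is an OM-cube.*

**Proof** Let $N$ be such a matrix. If $N$ is close enough to $I$, its principal minors are positive, and hence so are those of $M$. Moreover
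$$P=\{x: x\ge0,\ N^Tx\le \mathbf 1\}$$
is then a simple polytope combinatorially equivalent to the unit cube. Its vertex $u$ has $x_i=0$ if $u_i=0$, and $(N^Tx)_i=1$ if $u_i=1$. Apply Theorem 2.3 with
$$A=\begin{pmatrix} I\\ -N^T\end{pmatrix},\qquad A'=\begin{pmatrix} I\\ -M^T\end{pmatrix},\qquad c=-q .$$

Let $r$ be the direction of the edge that leaves $u$ in coordinate $i$, and put $s=-M^Tr'$. For $j\ne i$ we have $r'_j=0$ if $u_j=0$, and $s_j=0$ if $u_j=1$. For $j=i$ the corresponding quantity is positive; call it $\theta$. If $(w,z)$ is the basic solution at $u$, then
$$c^Tr'=-(w-Mz)^Tr'=-w^Tr'-z^Ts=-\theta\,(w_i+z_i).$$
Thus the program is nondegenerate and gives the orientation of the P-cube. ∎

The last computation is the one behind Morris's theorem that linear programs on cubes give P-cubes [20, Theorem 2.3]. The difference is that the polytope is built from $N$, so $M$ itself need not be the matrix of any linear program on a cube.

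**Proof of Theorem 1.2, part 2** Let $n\ge3$ be odd and let $C$ be the matrix of the cyclic shift. Proposition 4.4 of [20] states that on the P-cube of $(I+2C,-\mathbf 1)$, RANDOM-EDGE started at $(0,1,\dots,1)$ makes at least $\frac{n-1}{2}!$ pivots in expectation.

For $t>0$, the nonzero entries of $I+tC$ form a single cycle in the bipartite graph on rows and columns. The graph of a proper square submatrix is therefore a forest, which has at most one perfect matching. Hence each proper minor is identically zero or of the form $\pm t^j$. The determinant is $1+t^n$. None of these signs depends on $t$, so Theorem 2.4 applies. ∎

There are only $2^{O(n^3)}$ P-cubes of dimension $n$ [8]. The next theorem therefore shows that for large $n$ almost no OM-cube is a P-cube. The orientations in its proof are of a type used by Develin [5] and in [8]. What we add is that they come from oriented matroid programs.

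THEOREM **2.5** *For $n\ge2$ there are at least $2^{\binom{n-1}{\lfloor (n-1)/2\rfloor}}$ acyclic OM-cubes of dimension $n$.*

**Proof** Let $P$ be the combinatorial cube defined by $0\le x_n\le1$ and $0\le x_i\le 2-x_n$ for $i<n$. The hyperplanes of its constraint matrix are $x_n=0$, $x_i=0$ and $x_i=-x_n$. The rays are $\pm e_i$ for $i<n$, and $\pm r_u$, where
$$r_u=e_n-\sum_{i<n}u_ie_i,\qquad u\in\{0,1\}^{n-1}.$$
The vector $r_u$ is the direction of the edge in coordinate $n$ at $u$.

Put $h=\lfloor (n-1)/2\rfloor$ and $c=(1,\dots,1,h)$. Then $c^Te_i=1$ for $i<n$, and $c^Tr_u=h-\sum_i u_i$. Every plane meets $x_n=0$ in a nonzero coordinate subspace, so $c$ vanishes identically on no plane. By Theorem 2.1 we may give each $r_u$ with $\sum_iu_i=h$ an arbitrary nonzero sign, and give $-r_u$ the opposite sign, and we still have a localization.

Lemma 2.2 turns different choices into different OM-cubes. They are acyclic, because all edges in coordinates $i<n$ point the same way and the remaining edges form a matching. ∎

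## 3 Randomized simplex algorithms

Let $P$ be a simple polytope with oriented edges. A *pivot* is a move along an edge in its given direction. At each step, RANDOM-EDGE chooses uniformly among the edges that leave the current vertex. For RANDOM-FACET we use the version of [12] and [20].

ALGORITHM **3.1** *(RANDOM-FACET) The input is a face $F$ and a vertex $u$ of $F$. Repeat the following. If no edge of $F$ leaves $u$, return $u$. If exactly one does, pivot along it. Otherwise choose uniformly a facet of $F$ that contains $u$, and replace $u$ by the result of a recursive call on that facet.*

When there are cycles, this algorithm may return to a facet that it has already solved. On a cube in which every face has a unique sink, this is easily prevented. If the sink of one facet is not the sink of the cube, then the sink of the opposite facet is. This gives the version analyzed in [11].

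ALGORITHM **3.2** *(FINITE-RANDOM-FACET) The input is a face $F$ of the cube and a vertex $u$ of $F$. If $F=\{u\}$, return $u$. Otherwise choose uniformly a free coordinate $i$ of $F$. Make a recursive call from $u$ on the facet in which coordinate $i$ equals $u_i$, and let $v$ be the result. If the edge in coordinate $i$ enters $v$, return $v$. Otherwise pivot along it, and return the result of a recursive call on the opposite facet.*

The third algorithm is Murty's least-index rule with a random order.

ALGORITHM **3.3** *(RANDOM-PERMUTATION) Choose uniformly an order of the coordinates of the cube. Always pivot in the first coordinate whose edge leaves the current vertex.*

LEMMA **3.4** *On a cube in which every face has a unique sink, Algorithms 3.2 and 3.3 make the same expected number of pivots from any vertex.*

**Proof** Use induction on the dimension. Condition on the event that $i$ is last in the order. Algorithm 3.3 first runs in the facet with coordinate $i$ fixed, until it reaches the sink $v$ of that facet. If necessary, it then pivots in coordinate $i$ and runs in the opposite facet. The vertex $v$ does not depend on the order of the other coordinates, and that order is uniform. By linearity of expectation, the expected numbers of pivots of the two algorithms satisfy the same recurrence. ∎

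The cubes of Morris will not serve for part 1 of Theorem 1.2. Foniok, Fukuda, Gärtner and Lüthi [7] showed that the least-index rule solves them in $O(n^2)$ pivots under every order. We need cubes that remain hard after a constant fraction of the coordinates has been fixed.

## 4 A sequence of examples on cubes

Let $n=6k$. The coordinates are pairs $(r,j)$, where $r$ is taken modulo 3 and $1\le j\le 2k$. Coordinate $(r,j)$ belongs to *group* $r$ and has *weight* $a_j=(-1)^j$. The *level* of group $r$ at a vertex $u$ is
$$\ell_r(u)=\sum_{j=1}^{2k}a_ju_{r,j}.$$
A group is *high* if its level is at least 1, and *low* otherwise. Group $r$ is *active* if group $r-1$ is high and group $r+1$ is low. This condition does not involve the coordinates of group $r$.

Let $Q^k$ be the orientation in which an edge in coordinate $(r,j)$ points toward its end with $u_{r,j}=1$ if group $r$ is active, and toward its other end otherwise. With one coordinate of weight 1 in each group, the same rule would give the cyclic 3-cube of Stickney and Watson [22].

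LEMMA **4.1** *The orientation $Q^k$ is both a P-cube and an OM-cube.*

**Proof** For $\gamma\ge1$, consider the $n$ equations
$$(w_{r,j+1}-z_{r,j+1})-(w_{r,j}-\gamma^{a_j}z_{r,j})=0\qquad(1\le j<2k),$$
$$(w_{r+1,1}-z_{r+1,1})+\tfrac12\,(w_{r,2k}-\gamma^{a_{2k}}z_{r,2k})=1 .$$
Index each equation by the coordinate in its first parenthesis, and write the system as $Uw-V_\gamma z=p$. Note that $V_1=U$.

Arrange the coordinates in the cyclic order $(1,1),\dots,(1,2k),(2,1),\dots,(3,2k)$. Column $i$ of $U$ or of $V_\gamma$ has a 1 in row $i$, a nonzero entry in the next row, and zeros elsewhere. We claim that the determinant of any $n$ columns of $(U,V_\gamma)$ has the same sign for all $\gamma>1$.

Suppose first that we take column $i$ from $V_\gamma$ if $u_i=1$, and from $U$ if $u_i=0$. Put $G_r=\frac12\gamma^{\ell_r(u)}$. The determinant has two terms. One is the product of the diagonal entries. The other comes from a cycle of length $n$ with $n-3$ negative entries. The determinant is therefore $1+G_1G_2G_3>0$. In particular, $U$ is invertible.

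Any other choice omits both columns of some index. For each index at which both columns are chosen, subtract the column of $U$ from that of $V_\gamma$. This leaves a single nonzero entry, a constant multiple of $\gamma^{a_j}-1$. Now each column meets one row or two consecutive rows. No two columns join the same pair of rows, and some consecutive pair is not joined at all. The bipartite graph of nonzero entries is a forest, so the determinant has at most one nonzero term. Each entry has constant sign for $\gamma>1$, and the claim follows.

Put $M_\gamma=U^{-1}V_\gamma$ and $q=U^{-1}p$. Up to a sign that depends only on its position, a minor of $M_\gamma$ is one of the determinants above divided by $\det U$. Also $M_\gamma\to I$ as $\gamma\to1$. Hence $M_8$ satisfies the hypothesis of Theorem 2.4.

It remains to compute the orientation for $\gamma=8$. In the basic solution at $u$, put $y_{r,j}=w_{r,j}-z_{r,j}$. Then
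$$w_{r,j}-\gamma^{a_j}z_{r,j}=\gamma^{a_ju_{r,j}}\,y_{r,j}.$$
So all the $y_{r,j}$ in group $r$ have the sign of $Y_r=y_{r,1}$, and $Y_{r+1}=1-G_rY_r$. Solving these three equations gives
$$Y_r=\frac{1-G_{r-1}(1-G_{r+1})}{1+G_1G_2G_3}.$$
A high group has $G_r\ge4$, and a low group has $0<G_r\le\frac12$. Thus $Y_r<0$ if group $r$ is active, and $Y_r>0$ otherwise. Finally, $w_i+z_i$ equals $y_i$ if $u_i=0$, and $-y_i$ if $u_i=1$. The P-cube of $(M_8,q)$ is therefore $Q^k$. ∎

The *offset* of group $r$ in a face $F$ is the contribution of the fixed coordinates of $F$ to $\ell_r$. A face is *balanced* if all three offsets are zero. Let $u(F,r)$ be the vertex of $F$ whose free coordinates are 1 in group $r$ and 0 in the other two groups.

If $F$ is balanced, then group $r-1$ is low at $u(F,r)$. So group $r$ is not active there, and the edges in all free coordinates of group $r$ leave $u(F,r)$.

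LEMMA **4.2** *Let $F$ be balanced, and let $i$ be a free coordinate of $F$ in group $r$ with weight $1$. Let $F^0$ and $F^1$ be the facets of $F$ in which coordinate $i$ is $0$ and $1$. Then $F^0$ is balanced, and the sink of $F^1$ is $v=u(F^1,r+1)$. The edge in coordinate $i$ leaves $v$ and goes to $u(F,r+1)=u(F^0,r+1)$.*

**Proof** Fixing a coordinate at 0 changes no offset, so $F^0$ is balanced. At $v$, group $r$ has level 1 and group $r+2$ has level 0. Hence group $r+1$ is active. Group $r+2$ is not active, because group $r$ is high. Group $r$ is not active, because group $r+2$ is low. It follows that every edge of $F^1$ at $v$ enters $v$. The edge in coordinate $i$ points toward $F^0$. ∎

The lemma shows that a single pivot can make a whole group wrong. We now show that this happens more than once, on average, for each group that is wrong.

**Proof of Theorem 1.2, part 1** By Lemmas 3.4 and 4.1, it suffices to treat Algorithms 3.1 and 3.2 on $Q^k$. Fix one of them. Let $T(t)$ be the least expected number of pivots in a call on $F$ from $u(F,r)$, taken over all $r$ and all balanced faces $F$ with at most $t$ fixed coordinates. A call that fails to terminate makes infinitely many pivots, so that possibility does not affect the inequalities below.

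Consider a walk on the integers that starts at 0 and takes independent steps $+1$, $-1$ and $0$ with probabilities $\frac16$, $\frac16$ and $\frac23$. A *crossing* is a step from 0 to 1. The walk is recurrent, so the expected number of crossings is infinite. Fix an integer $K$ for which the expected number of crossings in the first $K$ steps is at least 4. We will prove that
$$T(t)\ge 2\,T(t+K)\qquad\text{whenever } t+K\le \frac{k}{2K}. \tag{1}$$

Let $F_0$ be balanced, with at most $t$ fixed coordinates, and let $u=u(F_0,r)$. The call on $F_0$ chooses a random free coordinate $i_1$, fixes it at its value in $u$, and calls itself on the resulting facet $F_1$. That call chooses $i_2$, and so on. We obtain faces $F_0\supset F_1\supset\dots\supset F_K$ before any pivot is made. For Algorithm 3.1 this uses the fact that each of these faces has at least two free coordinates in group $r$, and so at least two edges leaving $u$.

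Let $h_s$ be the offset of group $r$ in $F_s$. The other two offsets of $F_s$ are zero. Suppose that $h_{s-1}=0$ and $h_s=1$. Then Lemma 4.2 applies with $F=F_{s-1}$ and $F^1=F_s$. When the call on $F_s$ returns, the call on $F_{s-1}$ pivots to $u(F_{s-1},r+1)$. Algorithm 3.1 then continues as a new call on $F_{s-1}$, and Algorithm 3.2 makes a new call on the facet opposite $F_s$. In both cases the face is balanced and has at most $t+K$ fixed coordinates. Given $i_1,\dots,i_K$, the new call therefore makes at least $T(t+K)$ pivots in expectation.

This new call takes place after the call on $F_s$ returns and before the call on $F_{s-1}$ returns. The new calls for different values of $s$ thus have no pivot in common. To prove (1), it is enough to show that the sequence $h_0,\dots,h_K$ has at least two crossings in expectation.

Divide the coordinates into six classes of size $k$ by group and weight. If the classes of $i_1,\dots,i_K$ were independent and uniform, then $h_s$ would be the walk described above. At each of the actual choices, every class has at least $k-k/(2K)$ free coordinates, out of at most $6k$ in all. Each sequence of $K$ classes therefore has probability at least
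$$\Big(1-\frac1{2K}\Big)^K6^{-K}\ \ge\ \frac12\cdot6^{-K}.$$
The expected number of crossings is at least half of 4, which proves (1).

Put $J=\lfloor k/(2K^2)\rfloor$. We have $T(JK)\ge1$, because in the faces concerned some edge leaves $u(F,r)$. By (1), $T(0)\ge2^J$. Thus, starting from the vertex that is 1 exactly on group 1, the expected number of pivots is at least $2^{\lfloor n/(12K^2)\rfloor}$. ∎

We have made no attempt to optimize the constant. Algorithms 3.2 and 3.3 make fewer than $2^n$ pivots, so for them the exponent has the right order.

## 5 A sequence of three-dimensional examples

The examples in this section are obtained by drawing parallel chords on three faces of a tetrahedron. The three edges at the optimal vertex point toward it. The chords all turn the same way around that vertex, and they lead away from it.

A related phenomenon is known for randomized walks in planar triangulations, where Devillers, Pion and Teillaud [6] gave examples with superpolynomial expected length. Those triangulations are not required to come from an oriented matroid program.

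The subscript $i$ is taken modulo 3. Fix $k\ge1$, and put
$$t_j=4^j\quad(1\le j\le 2k),\qquad \alpha=\frac1{2\cdot4^k},\qquad v=(1,\,2^{k+1},\,4^{k+1}).$$
For $\beta>0$ and small $\varepsilon>0$, let $A(\beta)$ be the matrix whose $6k+4$ rows are $-v$ and
$$a_{i,j}=e_{i+2}-\varepsilon j\,(e_i+\beta e_{i+1})\qquad(i=1,2,3,\quad 0\le j\le2k).$$
We call the rows with a given $i$ *family* $i$.

LEMMA **5.1** *For small $\varepsilon$, corresponding $3\times3$ minors of $A(\alpha)$ and $A(2)$ have the same signs.*

**Proof** Three rows from one family are dependent. If no two of the three rows are from the same family, their determinant tends, as $\varepsilon\to0$, to a nonzero number that does not depend on $\beta$. For two rows from family $i$ and a row $y$ outside it,
$$\det(a_{i,j},a_{i,j'},y)=\varepsilon\,(j-j')\,(y_{i+1}-\beta y_i).$$
As $\varepsilon\to0$, the row $y$ tends to $e_i$, $e_{i+1}$ or $-v$. In the first two cases the last factor tends to $-\beta$ or to $1$. For the third case, note that $v_{i+1}-\beta v_i$ has signs $+,+,-$ for $i=1,2,3$, both when $\beta=\alpha$ and when $\beta=2$. ∎

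Let
$$\varphi(t)=\max_{0\le j\le2k}\,(jt-t_1-\dots-t_j),$$
a convex function with breakpoints $t_1,\dots,t_{2k}$. Choose $L>4^{k+1}t_{2k}/\alpha$, and let $P^k$ be defined by
$$v^Tx\le L,\qquad x_{i+2}\ge\varepsilon\,\varphi(x_i+\alpha x_{i+1})\quad(i=1,2,3).$$
Writing out the maxima gives $6k+4$ linear constraints with matrix $A(\alpha)$. The polytope $P^k$ lies in the tetrahedron $\Delta=\{x\ge0: v^Tx\le L\}$.

On the face $x_{i+2}=0$ of $\Delta$, draw for each $j\ge1$ the *chord* $x_i+\alpha x_{i+1}=t_j$. It joins the point $S_{i,j}=4^je_i$ on axis $i$ to the point $E_{i,j}=2\cdot4^{j+k}e_{i+1}$ on axis $i+1$. The $12k$ endpoints are distinct, and all satisfy $v^Tx<L$.

LEMMA **5.2** *For small $\varepsilon$, the polytope $P^k$ is simple, and its boundary is combinatorially the boundary of $\Delta$ subdivided by the chords. Apply Theorem 2.3 with $A=A(\alpha)$, $A'=A(2)$ and $c=-\mathbf 1$. The resulting program is nondegenerate. Every edge along an axis points toward the origin, and every chord points from $S_{i,j}$ to $E_{i,j}$.*

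**Proof** On $P^k$, a tight constraint of family $i$ forces $x_{i+2}=O(\varepsilon)$. Two constraints of family $i$ can be tight together only when they are consecutive and $x_i+\alpha x_{i+1}$ is a breakpoint of $\varphi$. Three cannot be.

A vertex with no two tight constraints from one family therefore tends to a vertex of $\Delta$ as $\varepsilon\to0$, and any other vertex tends to an endpoint of a chord. Near each of these points, exactly three constraints can be tight, since the endpoints are distinct. Their rows are independent by the proof of Lemma 5.1, and their common point satisfies all other constraints strictly. This gives the stated description.

Both matrices contain the rows $a_{i,0}=e_{i+2}$, so corresponding directions $r$ and $r'$ agree in sign in every coordinate. We consider the three kinds of edge.

* An edge along axis $i$ lies on one constraint from each of the families $i-1$ and $i$. For the direction toward the origin, a normalized $r'$ tends to $-e_i$. Hence $c^Tr'>0$.
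* A chord lies on two constraints of family $i$, and $x_{i+1}$ increases from $S_{i,j}$ to $E_{i,j}$. Hence $r'=e_{i+1}-2e_i$, and $c^Tr'=1$.
* For an edge on $v^Tx=L$, the vector $r'$ tends to a multiple of $v_{i+1}e_i-v_ie_{i+1}$, on which $c$ is not zero. ∎

We use the names $S_{i,j}$ and $E_{i,j}$ also for the corresponding vertices of $P^k$. Two edges leave $S_{i,j}$, and one edge leaves $E_{i,j}$. If $j\ge k$, then $E_{i,j}$ lies farther from the origin than every vertex $S_{i+1,j'}$. So after reaching such an $E_{i,j}$, any sequence of pivots goes on to $S_{i+1,2k}$.

**Proof of Theorem 1.2, part 3** Start at $S_{1,2k}$. Say that an *attempt* begins whenever the algorithm is at a vertex $S_{i,2k}$. For RANDOM-FACET we count only visits made in the outermost call.

At each of the $k$ vertices $S_{i,2k},\dots,S_{i,k+1}$, RANDOM-EDGE takes the chord with probability $\frac12$. If it does, it is led to the start of a new attempt. It can reach the origin only after an attempt in which it declines all $k$ chords. The expected number of attempts is therefore at least $2^k$.

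For RANDOM-FACET, consider the three facets at $S_{i,j}$, where $k+1\le j\le2k$. Two of them belong to family $i$. By Lemma 5.2, their unique sinks are $E_{i,j-1}$ and $E_{i,j}$. Choosing either facet thus leads to a new attempt.

The third facet belongs to family $i-1$. If $j\ge k+2$, it is the strip between the chords that end at $2\cdot4^{j-1}e_i$ and at $2\cdot4^{j}e_i$. Its unique sink is the first of these two endpoints, and the only edge leaving that vertex goes to $S_{i,j-1}$. If $j=k+1$, the third facet contains the origin.

An attempt therefore reaches the origin with probability $3^{-k}$, and the expected number of attempts is $3^k$. For both algorithms, every attempt contains a pivot. ∎

The subexponential bound for RANDOM-FACET is thus not a consequence of the oriented matroid axioms. It fails even when the feasible region is a real polytope and the oriented matroid at infinity, together with the objective, is realizable.

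Our bounds concern the four algorithms of Section 3, and they do not exclude some other subexponential rule for oriented matroid programming. In particular, we have not analyzed the variants of RANDOM-FACET that sample from previously encountered facets [13], [14].

We also leave open the other half of Morris's question: whether some P-cube fails to be an OM-cube. By Theorem 2.4, no matrix that defines such a cube can have the same signs of minors as matrices arbitrarily close to the identity. The enumeration of 4-cubes by Klaus and Miyata [15] is a natural place to look.
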